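# The Minimax Gain from Clustering in Sequence Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much squared error is saved, in the worst case, by knowing that $n$ normal means take at most $T$ distinct values. The values and the labels are unknown, and no bound or separation is assumed. For every $T\le n-\log n$, the minimax risk is $n$ minus a gain of order $(n-T)^2\log(2T)/(nT^2)$. When $1\ll T\ll n$, the gain is asymptotic to $nT^{-2}\min\{2\log T,\frac12\log(nT)\}$. Beyond the transition at $T=n^{1/3}$, independent draws from a $T$-point distribution are no longer least favorable. An explicit estimator that never forms clusters comes arbitrarily close to the sharp constant, and does so without knowing $T$ when $T=o(n/\sqrt{\log n})$. The results carry over to nearly black vectors with strong clustered signals.

## 1 Introduction

Suppose that we observe
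$$X_i=\theta_i+Z_i,\qquad i=1,\dots,n,$$
with independent standard normal errors $Z_i$, and estimate $\theta$ under squared error loss.

For vectors with $s=o(n)$ nonzero entries, Ouyang and Liang (2017) propose a prior made of a point mass at zero and $T$ Gaussian components. They assume that the nonzero entries have a small sum of squares around $T$ centers, and their risk bound is of order $s\log(n/s)$. This is also the minimax rate without clustering. Indeed, the least favorable configurations of Donoho et al. (1992) use a single signal magnitude, so the rate cannot show what clustering contributes.

The simulations of Ouyang and Liang show that it can contribute a great deal when the signals are strong. With 80 signals equal to 7, they report a squared error of 6, against at least 82 for thresholding. Strong signals can be located, and estimating them one by one then costs $s$. We ask how much of this cost is guaranteed to be saved when the signals fall into $T$ clusters.

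We first answer the question for a vector with no designated zeros, and then transfer the answer to nearly black vectors. Section 2 states the results. Section 3 constructs the estimator, and Section 4 lists what remains open. The proofs come last.

The closest earlier work is as follows.

- In the scalar problem with a *known* prior, the saving equals the Fisher information of the marginal density (Brown, 1971). Barletta and Dytso (2026) prove that this is at least $c\log T/T^2$ for a prior with $T$ atoms. Ma, Wu and Yang (2024) determine how many atoms are needed to approximate a Gaussian mixture. We claim no novelty for the scalar problem. Our subject is the saving that remains when the atoms must be learned from the same $n$ observations.

- Empirical Bayes theory compares estimators with an oracle that knows the empirical distribution of $\theta$. See Jiang and Zhang (2009) and, for Dirichlet process priors and bounded means, Ignatiadis and Kankanala (2026). For $T$ clusters, Saha and Guntuboyina (2020) bound the total squared distance to the oracle rule by $T$ times a power of $\log n$. This exceeds $n\log T/T^2$ once $T\ge n^{1/3}$, so such bounds certify no gain there. We show that a gain of this order persists up to $T=n/2$, and that there is a gain for every $T<n$.

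- We borrow several devices. The cosine-squared prior and the tangent rule come from the bounded normal mean (Levit, 1980; Bickel, 1981). Shrinkage by ranks underlies convex clustering (Hocking et al., 2011). Counting ties with a nonnegative band-limited kernel goes back to Montgomery (1973). Smoothing a lattice with Gaussian noise is analyzed as in Micciancio and Regev (2007).

## 2 Main Results

We write $c,C$ for positive constants that may change from line to line. They never depend on $n$, $T$ or $\theta$. Define the class of clustered vectors
$$\Theta_n(T,v)=\Big\{\theta\in\mathbb R^n:\ \min_{m_1,\dots,m_T}\sum_{i=1}^n\min_t(\theta_i-m_t)^2\le nv\Big\}$$
and its *minimax gain*
$$\Delta_n(T,v)=n-\inf_{\hat\theta}\sup_{\theta\in\Theta_n(T,v)}\mathbb E_\theta\|\hat\theta-\theta\|^2 .$$
Thus $\Theta_n(T,0)$ consists of the vectors with at most $T$ distinct entries. Put
$$\Lambda_n(T)=\min\{2\log T,\ \tfrac12\log(nT)\}.$$

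Upper bounds on the gain come from two priors.

**Lemma 1.** *For every $\epsilon>0$, the following hold for all large $T$.*

*(a) Some distribution with at most $T$ atoms, all in $[-T,T]$, has scalar Bayes risk at least $1-(1+\epsilon)\,2\log T/T^2$.*

*(b) For each $n\in[T,T^3]$, some prior on $\Theta_n(T,0)$ has Bayes risk at least $n-(1+\epsilon)\,n\log(nT)/(2T^2)$.*

The prior in (b) cuts a lattice into short blocks and shifts each block independently. The observations in one block reveal little about its shift. This allows a coarser lattice than in (a), so the same number of atoms covers a longer interval.

Our first theorem covers every number of clusters.

**Theorem 1.** *There are universal constants $c,C$ such that, for all $1\le T<n$,*
$$c\,\frac{(n-T)^2}{nT^2}\log(2T)\ \le\ \Delta_n(T,0)\ \le\ C\,\frac{(n-T+\log n)^2}{nT^2}\log(2T).$$

The bounds match whenever $T\le n-\log n$. At the far end, knowing only that some unspecified pair of means is tied is worth $n^{-3}$, up to logarithmic factors.

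For the sharp constant, let $T$ and $v$ depend on $n$ as follows.

**Condition 1.** $T\to\infty$ and $T/n\to0$.

**Condition 2.** $v\log T\to0$.

**Theorem 2.** *Under Conditions 1 and 2,*
$$\Delta_n(T,v)=(1+o(1))\,\frac{n}{T^2}\min\{2\log T,\ \tfrac12\log(nT)\}.$$

Applied with $n=T^3$, the theorem shows that every known $T$-point prior allows a saving of at least $(2-o(1))\log T/T^2$ per coordinate. If $T=n^b$ with $1/3<b<1$, only the fraction $(1+b)/(4b)$ of that amount can be guaranteed when the prior is unknown. This fraction falls from one to one half.

Some restriction like Condition 2 is needed. Every point of an interval of length $2T\sqrt v$ lies within $\sqrt v$ of one of $T$ centers. Independent draws from the cosine-squared prior on that interval give $\Delta_n(T,v)\le\pi^2n/(vT^2)$. Hence Theorem 2 fails if $v\log T\to\infty$.

The number of clusters need not be known.

**Theorem 3.** *For every $\epsilon>0$ there is an estimator $\hat\theta$, depending on neither $T$ nor $v$, whose risk is at most $n+C_\epsilon\log^2n/n$ on all of $\mathbb R^n$, $n\ge2$. If Conditions 1 and 2 hold and $T=o(n/\sqrt{\log n})$, then for all large $n$*
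$$\sup_{\theta\in\Theta_n(T,v)}\mathbb E_\theta\|\hat\theta-\theta\|^2\le n-(1-\epsilon)\Delta_n(T,v).$$

Finally we return to sparse vectors. Let $\Theta_0(s,T,v)$ consist of the vectors in $\mathbb R^n$ with exactly $s$ nonzero entries, each at least $8\sqrt{\log n}$ in absolute value, whose nonzero subvector lies in $\Theta_s(T,v)$.

**Theorem 4.** *For $n\ge2$ and $1\le s\le n$,*
$$0\le\inf_{\hat\theta}\sup_{\theta\in\Theta_0(s,T,v)}\mathbb E_\theta\|\hat\theta-\theta\|^2-\{s-\Delta_s(T,v)\}\le Cn^{-5}.$$

For $1\ll T\ll s$ and $v\log T\to0$, the minimax risk is therefore $s-(1+o(1))\,s\Lambda_s(T)/T^2$. The proof applies an estimator to the coordinates that survive thresholding. With the estimator of Theorem 3, none of $s$, $T$ and $v$ has to be known.

## 3 Implementation

Our estimators have the form $X-h(X)$, where $h_i$ and $\partial_ih_i$ are bounded. By the identity of Stein (1981), the gain of such an estimator is
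$$\mathcal G(h):=n-\mathbb E\|X-h(X)-\theta\|^2=\mathbb E\{2\operatorname{div}h-\|h\|^2\}.$$
It is concave in $h$.

Write $\phi_\sigma$ for the $N(0,\sigma^2)$ density and $\mathcal Fg(\omega)=\int e^{-\mathrm i\omega x}g(x)\,dx$. Let $\ell(x)=1/\{\pi(1+x^2)\}$ be the Cauchy density and $\mathcal L$ its distribution function. Then
$$|\ell'|\le\ell,\qquad \ell*\ell\le2\ell,\qquad \frac1{2(1+z^2)}\le\frac{\ell(x+z)}{\ell(x)}\le2(1+z^2).\tag{1}$$
The function $\ell_1=\ell*\phi_{\sqrt2}$ satisfies $c\ell\le\ell_1\le C\ell$ and $\mathcal F\ell_1=e^{-|\omega|-\omega^2}$. We also use the Fejér kernel
$$K_\Omega(x)=\frac\Omega{2\pi}\Big(\frac{\sin(\Omega x/2)}{\Omega x/2}\Big)^2,\qquad \mathcal FK_\Omega=(1-|\omega|/\Omega)_+ .$$

### 3.1 Construction of the Estimator

Fix $\eta\in(0,1/20)$. Constants attached to the estimator may depend on $\eta$. The estimator is
$$\hat\theta=X-(1-2\eta)h^{(1)}-\eta h^{(2)}-\eta h^{(3)}.\tag{2}$$
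The first correction gives the sharp gain when the means look smoothly spread. The second gains when they are crowded, and the third when their distribution has fine structure.

**Rank correction.** Let $F_0$ be the distribution function of the density $2\cos^2\pi x$ on $(-\frac12,\frac12)$, and define $\psi_0(F_0(x))=\tan\pi x$. Then $\psi_0'(F_0(x))=\frac\pi2\sec^4\pi x$, so $\int_0^1\psi_0^2=1$ and $\int_0^1\sqrt{\psi_0'}=\sqrt{2\pi}$. Also $\psi_0^2$ is convex, since $\psi_0\psi_0'$ increases.

Let $\psi(u)$ be a positive multiple of $\psi_0(\frac12+b(u-\frac12))$, with $b<1$ close to one, chosen so that
$$\int_0^1\psi^2=1,\qquad\Big(\int_0^1\sqrt{\psi'}\Big)^2\ge2\pi(1-\eta).\tag{3}$$
On $[0,1]$, $\psi$ is smooth, $\psi'>0$, and $\psi^2$ is convex. Put
$$U_i=\frac1n\sum_j\mathcal L(X_i-X_j),\qquad D_i=\frac1n\sum_{j\ne i}\ell(X_i-X_j),\qquad J=\frac1n\sum_i\psi'(U_i)D_i,$$
and let $h^{(1)}_i=J\psi(U_i)$.

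**Crowding correction.** Let
$$h_i^{(2)}=\frac18\int_{-\infty}^{X_i}\Big\{\frac1n\sum_{j\ne i}\ell(x-X_j)\Big\}^2dx .$$

**Fine-structure correction.** Fix a smooth nondecreasing function $\chi$ that equals 0 on $(-\infty,\frac12]$ and 1 on $[1,\infty)$. Put $\chi_\Omega(\omega)=\chi(|\omega|/\eta)\,\chi(\Omega-|\omega|)$. Define a real odd function $r_\Omega$ by
$$\mathcal Fr_\Omega=\chi_\Omega^2\,e^{\omega^2}/(\mathrm i\omega).$$

Split the indices into two fixed halves, of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Each half $S$ receives a number $\tau_S\in[1,n]$. If $T$ is known, $\tau_S=T$. In the adaptive version, $\tau_S$ is computed from the other half $S'$:
$$\frac1{\tau_S}=\frac{\pi}{|S'|^2}\sum_{i,j\in S'}\ell(X_i-X_j).$$
Let $M=3200\|\psi'\|_\infty/\eta^2$, and let $\tau_0$ be a large constant, fixed in the proofs. Set
$$\Omega_S^2=(1-\eta)\Lambda_n(\tau_S),\qquad \gamma_S=\frac{M\Omega_S}{\tau_S}\mathbf 1\{\tau_S\ge\tau_0\},$$
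$$h_i^{(3)}=\frac{\gamma_S}n\sum_{j\in S,\,j\ne i}r_{\Omega_S}(X_i-X_j),\qquad i\in S.$$

### 3.2 Risk Computation

Let $G=n^{-1}\sum_i\delta_{\theta_i}$ and $G_S=n^{-1}\sum_{i\in S}\delta_{\theta_i}$. Crowding is measured by
$$f=G*\ell,\qquad p_i=f(\theta_i),\qquad P=\frac1n\sum_ip_i,\qquad Q=\frac1n\sum_ip_i^2\ge P^2.$$
Fine structure is measured by $\mathcal E_\Omega(G)=(2\pi)^{-1}\int\chi_\Omega^2|\mathcal FG|^2$, which is nondecreasing in $\Omega$. Put
$$R=2n\sum_S\mathbb E\{\gamma_S\,\mathcal E_{\Omega_S}(G_S)\}\ge0,$$
where the sum runs over the two halves.

**Lemma 2.** *The following hold for $n\ge2$ and every $\theta\in\mathbb R^n$.*

*(a) $\mathcal G(h^{(1)})\ge(1-\eta)\,n(\mathbb EJ)^2-C/n$.*

*(b) $\mathcal G(h^{(2)})\ge c_0nQ-C/n$, for a universal $c_0>0$.*

*(c) Given $\zeta>0$, if $\tau_0=\tau_0(\eta,\zeta)$ is large enough, then*
$$\mathcal G(h^{(3)})\ge R-\sum_S\mathbb E\Big\{\frac{4M\log\tau_S}{\tau_S}+\zeta n(Q+\tau_S^{-2})\Big\}.$$

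The next lemma shows that a clustered vector cannot make all three gains small.

**Lemma 3.** *Assume Conditions 1 and 2. Let $\Omega^2\asymp\log T$, and let $\theta\in\Theta_n(T,v)$ satisfy $Q=O(\log T/T^2)$. Then*
$$e^{2\eta}\,\mathbb EJ+2\|\psi'\|_\infty\,\mathcal E_\Omega(G)\ge(1-\eta-o(1))\,\Omega/T .$$

## 4 Conclusions and Discussions

A count of parameters might suggest a risk of order $T$ for $T$ clusters. Without separation, the guaranteed saving for $2\le T\le n/2$ is only a fraction of order $\log T/T^2$ of the unstructured risk. That saving is nevertheless attainable far beyond the range in which regret bounds can certify it.

We have not found the constant for fixed $T\ge2$ or for $T$ proportional to $n$. For $n-T=o(\log n)$, Theorem 1 leaves a logarithmic gap. Theorem 3 does not cover $n/\sqrt{\log n}\lesssim T\ll n$. The estimator (2) is designed for the proofs and has not been tested numerically. We do not know whether a Dirichlet process procedure attains the same gain.

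## Proofs

For a density $m$, write $I(m)=\int m'^2/m$. Brown's identity states that a scalar prior with marginal density $m$ has Bayes risk $1-I(m)$. Convolution does not increase $I$. The density $g_L(y)=(2/L)\cos^2(\pi y/L)$ on $[-L/2,L/2]$ has $I(g_L)=4\pi^2/L^2$.

### Proof for Lemma 1

Put $\Lambda=2\log T$ in case (a) and $\Lambda=\frac12\log(nT)$ in case (b). In both cases $\log T\le\Lambda\le2\log T$. Limits are taken as $T\to\infty$ and are uniform in $n$.

Fix $\sigma\ge2$ such that $\beta^2:=\sigma^2/(1+\sigma^2)\ge1/(1+\epsilon)$, and put $\sigma_1^2=1+\sigma^2$. Let
$$\Omega=(1+\epsilon)\sqrt\Lambda,\qquad d=\frac{2\pi}\Omega,\qquad a=e^{-(1+\epsilon)\Lambda/2},$$
$$B=\log^2T,\qquad N=\Big\lfloor\frac{T}{(B+2\log T)/d+1}\Big\rfloor,\qquad L=NB.$$
Then $2\pi/L\sim\Omega/T$ and $e^{-\beta^2\Omega^2/2}\le a$.

*The prior.* Divide $[-L/2,L/2]$ into $N$ blocks of length $B$, and let $b(y)$ be the block containing $y$. Independently draw shifts $u_1,\dots,u_N$ uniformly from $[0,d)$ and points $Y_1,Y_2,\dots$ from $g_L$. Given these, draw the $\theta_i$ independently from the lattices $u_{b(Y_i)}+d\mathbb Z$, with probabilities proportional to $\phi_\sigma(\theta_i-Y_i)$. We truncate this prior at the end.

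By Poisson summation,
$$\vartheta_w(z):=d\sum_{k\in\mathbb Z}\phi_w(z-kd)=1+2\sum_{j\ge1}e^{-j^2w^2\Omega^2/2}\cos(j\Omega z).$$
Given $Y_i=y$ and $u_{b(y)}=u$, the density of $X_i$ is
$$\phi_{\sigma_1}(x-y)\,\frac{\vartheta_\beta(y+\beta^2(x-y)-u)}{\vartheta_\sigma(y-u)}=:\phi_{\sigma_1}(x-y)\{1+\rho(x,y,u)\}.$$
The series gives $|\rho|+|\partial_x\rho|/\Omega\le Ca$. The denominator is $1+O(a^2)$, and the numerator averages to one over $u$. Hence the averages of $\rho$ and $\partial_x\rho/\Omega$ over a uniform $u$ are $O(a^2)$.

*The Bayes risk.* Let $\mathcal H$ be generated by the shifts in case (a), and by $(X_j,Y_j)_{2\le j\le n}$ in case (b). Let $\delta_b$ be the total variation distance between the law of $u_b$ given $\mathcal H$ and the uniform law. The density of $X_1$ given $\mathcal H$ is
$$m(x)=\int g_L(y)\phi_{\sigma_1}(x-y)\{1+\bar\rho(x,y)\}\,dy,$$
where $\bar\rho(x,y)=\mathbb E\{\rho(x,y,u_{b(y)})\mid\mathcal H\}$ satisfies
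$$|\bar\rho|+|\partial_x\bar\rho|/\Omega\le Ca(\delta_{b(y)}+a).$$

Put $m_0=g_L*\phi_{\sigma_1}$. Then $m\ge(1-Ca)m_0$ and $I(m_0)\le4\pi^2/L^2$. Differentiating under the integral and applying Cauchy–Schwarz in $y$ gives
$$\int\frac{(m'-m_0')^2}{m_0}\le C\Omega^2a^2\int g_L(y)(\delta_{b(y)}+a)^2\,dy.$$
Therefore
$$\{\mathbb EI(m)\}^{1/2}\le(1+o(1))\frac\Omega T+C\Omega a\Big\{a+\max_b(\mathbb E\delta_b^2)^{1/2}\Big\}.\tag{4}$$

In case (a), $a=T^{-1-\epsilon}$ and $\delta_b\le1$, so the last term of (4) is $o(\Omega/T)$.

In case (b), condition on the $Y_j$. Only observations with $b(Y_j)=b$ carry information about $u_b$, and their expected number is at most $2nB/L$. They are independent given $u_b$. Each has Kullback–Leibler divergence at most $Ca^2$ from $N(Y_j,\sigma_1^2)$, a law free of $u_b$. The mutual information between $u_b$ and $\mathcal H$ is thus at most $Ca^2nB/L$. By Pinsker's inequality, so is $\mathbb E\delta_b^2$. Since $a^2=(nT)^{-(1+\epsilon)/2}$ and $n\ge T$,
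$$a^2\big(1+\sqrt{nB/L}\big)=o(1/T).$$
The last term of (4) is again $o(\Omega/T)$.

In both cases, Brown's identity applied conditionally on $\mathcal H$ gives
$$\mathbb E\operatorname{Var}(\theta_1\mid X_1,\mathcal H)\ge1-(1+o(1))(1+\epsilon)^2\Lambda/T^2.\tag{5}$$

*Truncation.* If $|\theta_i-Y_i|>\log T$, replace $\theta_i$ by the point of its lattice nearest to $Y_i$. Given the shifts, the choice of $N$ leaves at most $T$ possible values, all in $[-T,T]$. Each coordinate is changed with probability at most $Ce^{-c\log^2T}$.

Take the Bayes rule for the first coordinate in the truncated model, based on $X_1$ and the shifts in case (a), and on $X$ in case (b). It is bounded by $T$. Couple the two models through the same errors and apply this rule in the untruncated model, where $\mathbb E\theta_1^4\le CT^4$. At most $T^3$ coordinates are involved, so by Cauchy–Schwarz its risk changes by at most
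$$CT^2\big(T^3e^{-c\log^2T}\big)^{1/2}=o(T^{-2}).$$
Hence the lower bound in (5) also holds for this truncated Bayes risk.

For (a), fix shifts at which the conditional Bayes risk is at least its average. For (b), sum over the exchangeable coordinates. Since $\epsilon$ was arbitrary, the lemma follows. ∎

### Proof for Theorem 1

*Lower bound.* Let $\Omega^2=\frac14\log(2T)$, and define $\widetilde K$ by $\mathcal F\widetilde K=e^{\omega^2}\mathcal FK_\Omega$. This transform and its distributional second derivative are measures of total mass at most $C\Omega^3e^{\Omega^2}$ in absolute value. Hence $|\widetilde K|\le C\Omega^3e^{\Omega^2}\ell$.

Let $H$ be the odd function with $H'=\ell+\widetilde K$. Since $\int H'=2$,
$$(H-\operatorname{sign})^2\le C\Omega^6e^{2\Omega^2}\ell.$$
For $i\ne j$ we have $\mathbb EH'(X_i-X_j)=(\ell_1+K_\Omega)(\theta_i-\theta_j)$.

Take $h_i=\lambda\sum_{j\ne i}H(X_i-X_j)$ with $\lambda>0$, and put $W=\sum_{i\ne j}\ell_1(\theta_i-\theta_j)$. A vector in $\Theta_n(T,0)$ has at least $n^2/T-n$ ordered tied pairs. As $K_\Omega\ge0$,
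$$\mathbb E\operatorname{div}h\ge\lambda W+\lambda\,\frac\Omega{2\pi}\,\frac{n(n-T)}T.$$
Separating the sign function from $H$ and using Cauchy–Schwarz,
$$\mathbb E\|h\|^2\le2\lambda^2n^3+C\lambda^2n\,\Omega^6e^{2\Omega^2}W .$$

Choose $\lambda=c_1\Omega(n-T)/(n^2T)$. Then $\lambda n\Omega^6e^{2\Omega^2}\le c_1\Omega^7\sqrt{2/T}\le Cc_1$. For a small universal $c_1$, the terms in $W$ contribute a nonnegative amount to the gain, and
$$\mathcal G(h)\ge\Big(\frac{c_1}\pi-2c_1^2\Big)\Omega^2\frac{(n-T)^2}{nT^2}.$$

*Upper bound.* By Lemma 1(a), for every integer $T'\ge1$ there is a distribution $G_{T'}$ with at most $T'$ atoms in $[-T',T']$ and Bayes risk at least $1-C\log(2T')/T'^2$. For bounded $T'$, a point mass suffices.

Put $k=n-T+\lceil100\log n\rceil$. Independent draws from $G_T$ give $\Delta_n(T,0)\le Cn\log(2T)/T^2$. This settles the case $k>n/64$.

Otherwise let $T'=\lfloor n^2/(64k)\rfloor\ge n$. Generate independent $\theta_i\sim G_{T'}$ by applying the quantile function to uniform variables. The interval belonging to an atom of weight $w$ contains $\lfloor2T'w\rfloor$ disjoint cells of length $1/(2T')$. There are at least $T'$ such cells in all, and we keep $T'$ of them.

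Let $V$ count the kept cells that receive at least two uniforms. Then $\theta$ has at most $n-V$ distinct entries, and
$$\mathbb EV\ge T'\binom n2(2T')^{-2}\Big(1-\frac1{2T'}\Big)^{n}\ge\frac{n^2}{32T'}\ge2k .$$
Increasing functions of distinct occupancy counts are negatively associated, so Chernoff's bound applies (Dubhashi and Ranjan, 1998). It gives $\Pr(V<k)\le e^{-k/4}\le n^{-25}$.

Thus $\theta\in\Theta_n(T,0)$ except with probability $n^{-25}$. Projecting any estimator onto $[-T',T']^n$ shows that the minimax risk is at least the Bayes risk minus $4nT'^2n^{-25}$. Hence $\Delta_n(T,0)\le Ck^2\log n/n^3$. This is the claim, because $T\ge n/2$ in the present case. ∎

### Proof for Lemma 2

(a) Since $\mathcal L(x)+\mathcal L(-x)=1$, any $k$ of the $U_i$ sum to at least $k^2/(2n)$, with equality for $k=n$. Thus $(U_i)$ is majorized by $((j-\frac12)/n)_{j\le n}$. Convexity of $\psi^2$ gives
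$$\sum_i\psi(U_i)^2\le\sum_j\psi\Big(\frac{j-1/2}n\Big)^2\le n\int_0^1\psi^2=n.$$
Hence $\|h^{(1)}\|^2\le nJ^2$.

We have $\partial_iU_i=D_i\le1$ and $\sum_k|\partial_kU_i|=2D_i$. By (1), $\sum_k|\partial_kD_i|\le2D_i$. As $\psi'$ is bounded away from zero, $\sum_k|\partial_kJ|\le CJ$. Therefore $\operatorname{div}h^{(1)}\ge nJ^2-CJ$, and
$$\mathcal G(h^{(1)})\ge\mathbb E(nJ^2-CJ)\ge(1-\eta)n(\mathbb EJ)^2-C/n.$$

(b) We have $\partial_ih_i^{(2)}=D_i^2/8$. By (1),
$$0\le8h_i^{(2)}\le\frac1{n^2}\sum_{j,k}(\ell*\ell)(X_j-X_k)\le\frac2n\sum_jD_j+\frac2{\pi n}.$$
So $64\|h^{(2)}\|^2\le8\sum_iD_i^2+1/n$, and $\mathcal G(h^{(2)})\ge\frac18\sum_i(\mathbb ED_i)^2-1/n$. The claim follows from $\mathbb ED_i\ge c\{p_i-1/(\pi n)\}\ge0$.

(c) Fix a half $S$ and condition on the other half, so that $\tau=\tau_S$, $\Omega=\Omega_S$ and $\gamma=\gamma_S$ are constants. We may assume $\tau\ge\tau_0$. Since $\mathcal F(r_\Omega'*\phi_{\sqrt2})=\chi_\Omega^2$, adding and subtracting the diagonal terms gives
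$$\mathbb E\sum_{i\in S}\partial_ih_i^{(3)}=\gamma n\,\mathcal E_\Omega(G_S)-\frac{\gamma|S|}{2\pi n}\int\chi_\Omega^2\ \ge\ \gamma n\,\mathcal E_\Omega(G_S)-\frac{2M\log\tau}\tau .$$

Two integrations by parts in the Fourier inversion formula yield
$$|r_\Omega|\le C\Omega^3e^{\Omega^2}\ell,\qquad|r_\Omega*\phi_1|\le C\Omega^3e^{\Omega^2/2}\ell .$$
Given also $X_i=x$, the summands of $h_i^{(3)}$ are independent. Its conditional mean is therefore at most $C\gamma\Omega^3e^{\Omega^2/2}f(x)$ in absolute value. Its conditional variance is at most $C\gamma^2\Omega^6e^{2\Omega^2}f(x)/n$. By (1), $\mathbb Ef(X_i)^2\le Cp_i^2$, so
$$\sum_{i\in S}\mathbb E(h_i^{(3)})^2\le C\gamma^2\Omega^6\big(e^{\Omega^2}nQ+e^{2\Omega^2}P\big).$$

The two terms in the definition of $\Lambda_n$ give $e^{\Omega^2}\le\tau^{2-\eta}$ and $e^{2\Omega^2}\le n\tau^{1-\eta}$, respectively. The last display is thus at most
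$$CM^2\tau^{-\eta}(\log\tau)^4\,n(Q+P/\tau).$$
Since $P/\tau\le Q+\tau^{-2}$, this is at most $\zeta n(Q+\tau^{-2})$ for large $\tau_0$. Average over the other half and sum over $S$. ∎

### Proof for Lemma 3

Let $F$ be the distribution function of $f$. Put $\alpha=\sqrt{\psi'(F)}$ and $d\nu=\alpha\,dG$. We bound
$$A=\iint K_{\Omega-1}(x-y)\,d\nu(x)\,d\nu(y)$$
from both sides.

*Lower bound.* By (1), $\|f\|_\infty^2\le\int|ff'|\le\int f^2\le2P$. So $\alpha$ is bounded and has Lipschitz constant at most $C\sqrt P=o(1)$. Consequently $\|\alpha*\ell-\alpha\|_\infty\to0$, and
$$\nu(\mathbb R)=\int\alpha f+o(1)=\int_0^1\sqrt{\psi'}+o(1).$$

By Condition 2, choose positive $\delta\to0$ with $v\Omega^2/\delta^2\to0$. The means farther than $\delta/\Omega$ from their nearest center have $\nu$-mass $o(1)$. For any two remaining means in one cluster, the kernel is at least $(1-o(1))\Omega/(2\pi)$. Discard all other pairs and apply Cauchy–Schwarz to the $T$ cluster masses. With (3), this gives
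$$A\ge(1-\eta-o(1))\,\Omega/T.\tag{6}$$

*Upper bound.* Define $k$ by $\mathcal Fk=\chi_\Omega$. Pointwise, $\mathcal FK_{\Omega-1}\le e^{2\eta}\mathcal F\ell_1+\chi_\Omega^2$. Integrating against $|\mathcal F\nu|^2/(2\pi)$ gives
$$A\le e^{2\eta}\iint\ell_1(x-y)\,d\nu(x)\,d\nu(y)+\|k*\nu\|_2^2.\tag{7}$$

Three integrations by parts give $|xk(x)|\le C\Omega\ell(x)$. The Lipschitz bound on $\alpha$ then yields $|k*\nu-\alpha\cdot(k*G)|\le C\Omega\sqrt P\,f$. Since $\|k*G\|_2^2=\mathcal E_\Omega(G)$,
$$\|k*\nu\|_2^2\le2\|\psi'\|_\infty\,\mathcal E_\Omega(G)+C\Omega^2P^2 .\tag{8}$$

Next, $2\alpha(x)\alpha(y)\le\alpha(x)^2+\alpha(y)^2$, so
$$\iint\ell_1(x-y)\,d\nu(x)\,d\nu(y)\le\frac1n\sum_i\psi'(F(\theta_i))\,\mathbb ED_i+\frac Cn .$$
By (1), $|\mathcal L(x+z)-\mathcal L(x)|\le2|z|(1+z^2)\ell(x)$. Minkowski's inequality and (1) therefore bound the $L^2$ norms of both $U_i-F(\theta_i)$ and $D_i$ by $Cp_i$. As $\psi'$ is Lipschitz,
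$$\iint\ell_1(x-y)\,d\nu(x)\,d\nu(y)\le\mathbb EJ+CQ+C/n.\tag{9}$$

The quantities $\Omega^2P^2$, $Q$ and $1/n$ are all $o(\Omega/T)$. Combining (6)–(9) proves the lemma. ∎

### Proof for Theorems 2 and 3

Write $\Lambda=\Lambda_n(T)$ and $\Gamma=n\Lambda/T^2$. Use independent draws from Lemma 1(a) if $n\ge T^3$, and Lemma 1(b) otherwise. This gives
$$\Delta_n(T,v)\le\Delta_n(T,0)\le(1+o(1))\Gamma.$$
It remains to bound from below the gain $\mathcal G$ of the estimator (2).

In the adaptive version, (1) and Minkowski's inequality give $\mathbb E\tau_S^{-2}\le C_1P^2\le C_1Q$ for a universal $C_1$. Hence
$$\sum_S\mathbb E\,\frac{4M\log\tau_S}{\tau_S}\le8M\sqrt{C_1Q}\,\log n\le\frac{c_0}4nQ+C\,\frac{\log^2n}n .$$
Take $\zeta=c_0/\{8(1+C_1)\}$ and fix $\tau_0$ by Lemma 2(c). In both versions, concavity and Lemma 2 give
$$\mathcal G\ge(1-3\eta)\,n(\mathbb EJ)^2+\frac{\eta c_0}2\,nQ+\eta R-\mathrm{Err}.\tag{10}$$

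When $T$ is known, $\mathrm{Err}=C(\log T/T+n/T^2)$, which is $o(\Gamma)$ by Condition 1. In the adaptive version, $\mathrm{Err}=C\log^2n/n$. This proves the global bound in Theorem 3. It is also $o(\Gamma)$ when $T=o(n/\sqrt{\log n})$, as one sees by treating $T\le\sqrt n$ and $T>\sqrt n$ separately.

Now take any sequence of vectors $\theta\in\Theta_n(T,v)$, and put $\Omega_*=(1-\eta)\sqrt\Lambda$. By passing to subsequences, we may treat three cases separately.

*Case 1: $Q\ge2\Lambda/(\eta c_0T^2)$.* Then (10) gives $\mathcal G\ge(1-o(1))\Gamma$.

Outside Case 1, we claim that for each half and all large $n$,
$$\Pr(T^{1-\eta}\le\tau_S\le800T)\ge\tfrac12 .\tag{11}$$
This is trivial when $T$ is known. In the adaptive version, Markov's inequality gives $\Pr(\tau_S<T^{1-\eta})\le C_1QT^{2-2\eta}\to0$.

For the other side, let $m_{t_i}$ be the center nearest to $\theta_i$. Eventually $v\le1$, so $\sum_i(X_i-m_{t_i})^2\le8n$ with probability at least $3/4$. On that event, at least half of the observations in $S'$ lie within 7 of their centers. At least $|S'|^2/(4T)$ ordered pairs in $S'$, including diagonal pairs, are then within distance 14. Thus $\tau_S\le4\cdot197\,T$, which proves (11).

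On the event in (11), eventually $\tau_S\ge\tau_0$, $\Omega_S\ge\Omega_*$ and $\gamma_S\ge M\Omega_*/(800T)$. Also $\sum_S\mathcal E_{\Omega_*}(G_S)\ge\frac12\mathcal E_{\Omega_*}(G)$. Therefore
$$R\ge\frac{Mn\Omega_*}{1600\,T}\,\mathcal E_{\Omega_*}(G).\tag{12}$$

*Case 2: Case 1 fails and $2\|\psi'\|_\infty\mathcal E_{\Omega_*}(G)\ge\eta\Omega_*/T$.* By (12) and the choice of $M$,
$$\eta R\ge n\Omega_*^2/T^2=(1-\eta)^2\Gamma.$$

*Case 3: both cases fail.* Lemma 3 gives
$$\mathbb EJ\ge e^{-2\eta}(1-2\eta-o(1))\,\Omega_*/T.$$

In every case (10) yields $\mathcal G\ge(1-13\eta-o(1))\Gamma$. The sequence of vectors was arbitrary, so this holds uniformly over $\Theta_n(T,v)$. Letting $\eta\downarrow0$ in the version with known $T$ proves Theorem 2. Taking $13\eta<\epsilon$ in the adaptive version proves Theorem 3. ∎

### Proof for Theorem 4

Put $b=8\sqrt{\log n}$. By the minimax theorem (Le Cam, 1986, Chapter 2), $s-\Delta_s(T,v)$ is the supremum of the Bayes risks of finitely supported priors on $\Theta_s(T,v)$. Adding one large constant to all coordinates preserves the class and the Bayes risk, and makes every entry exceed $b$. Placing these entries on a fixed support proves the lower bound.

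For the upper bound, let $\widehat S=\{i:|X_i|>b/2\}$ and estimate the other coordinates by zero. If $|\widehat S|=s$, apply a given $s$-dimensional estimator to $X_{\widehat S}$. Otherwise use any estimator on $\widehat S$. Finally, clip coordinate $i$ to $[X_i-b/2,X_i+b/2]$.

If $\max_j|Z_j|<b/2$, then $\widehat S$ is the true support and clipping cannot increase the loss. The complementary event contributes at most
$$\sum_{i,j}\mathbb E\big[(|Z_i|+b/2)^2\,\mathbf 1\{|Z_j|\ge b/2\}\big]\le Cn^2b^2e^{-b^2/8}\le Cn^{-5}.$$
Taking the infimum over the $s$-dimensional estimator completes the proof. ∎
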